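# Testification of Condorcet Winners in a Bounded Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A testification algorithm for dueling bandits returns the Condorcet winner (CW) if there is one and reports its absence otherwise. We study this task when duels must be scheduled in $r$ parallel rounds. For $m$ arms, pairwise gaps exceeding a known $h\le 1/4$, and a fixed error probability of at most $1/10$, we determine the worst-case sample complexity for every $r$, up to constants independent of $m$, $h$ and $r$. For $r=1,\dots,5$ it is $h^{-2}$ times
$$m^2\ln m,\qquad m^{3/2}(\ln m)^{1/2},\qquad m^{6/5}(\ln m)^{2/5},\qquad m\ln m,\qquad m(\ln m)^{1/2}.$$
After that, each further iteration of the logarithm takes two rounds. Thus $2\log^* m\pm O(1)$ rounds are necessary and sufficient for $O(mh^{-2})$ duels, twice the number needed for noisy maximum finding.

## 1 INTRODUCTION

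In the dueling bandits problem, a learner compares pairs of arms and observes noisy winners. Its usual target is the Condorcet winner (CW), the arm that is favored against every other arm. Such an arm need not exist. Haddenhorst et al. [2021] therefore proposed *testification*, in which the learner must either identify the CW or declare that there is none.

For $m$ arms, gaps above $h$ and error probability $\gamma$, they proved a lower bound of order $mh^{-2}\ln(1/\gamma)$. Their algorithm, Noisy Tournament Sampling (NTS), matches it up to a factor $\ln m$. They also argued against identifying one candidate first and verifying it afterwards. In their sequential model, however, the two designs have the same worst-case cost up to logarithms, and so do identification, verification and testification.

Duels are often collected in batches, for instance from crowd workers, and then these equivalences break down. The best arm of a total order can be found in three rounds with nearly linearly many duels, and a given arm can be verified at such a cost in one round. We show that three-round testification nevertheless needs more than $m^{6/5}$ duels.

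In this paper, we determine how far the guarantee of NTS can be improved with any given number of rounds, at fixed confidence. After describing the model (Section 3), we give a lower bound for every $r$ (Section 4). We show that verifying a single candidate is polynomially suboptimal for $r=2,3$ (Section 5.1). We then construct an elimination procedure that needs no transitivity (Section 5.2) and use it to match the lower bound for every $r$ (Section 5.3). In particular, the NTS bound is attainable in four rounds but not in three, and removing its factor $\ln m$ entirely takes $2\log^*m\pm O(1)$ rounds.

All proofs are in the appendices.

## 2 RELATED WORK

Without a limit on rounds, the factor $\ln m$ can be removed by combining the noisy knockout and noisy OR algorithms of Feige et al. [1994]. Saad et al. [2026] give instance-dependent bounds for identification when a CW is promised, also without a limit on rounds. Agarwal et al. [2022] study batched dueling bandits for regret minimization.

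The closest work concerns the two subproblems of testification. Verifying a given arm is a noisy OR. Answering a question of Newman [2004], Goyal and Saks [2010] showed that a linear number of queries for OR requires $\Omega(\log^*m)$ rounds, and they also treated the maximum. For the noisy maximum of a total order, Cohen-Addad et al. [2020] determined the trade-off up to an additive constant in the number of rounds, with linear cost at $\log^*m\pm O(1)$ rounds. Braverman et al. [2019] obtained $\Theta(m^2)$ for one round, $\Theta(m^{4/3})$ for two, and nearly linear cost for three. Hence neither subproblem explains the exponents $3/2$ and $6/5$, or the factor two in front of $\log^*m$.

We borrow several ideas. Tower-type elimination schedules and the corresponding round-by-round lower bounds appear in Goyal and Saks [2010] and Agarwal et al. [2017]. Random pivots are used by Braverman et al. [2016], and Braverman et al. [2019] simulate a sequential procedure within one round. Our capped score is a multiplicative form of the CUSUM statistic of Page [1954].

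## 3 DUELING BANDITS IN ROUNDS

Let $[m]$ be the set of arms. In a duel, $i$ wins against $j$ with unknown probability $q_{i,j}=1-q_{j,i}$, independently of all other duels. We say that $i$ *beats* $j$ if $q_{i,j}>1/2$. A CW beats all other arms. The class $\mathcal Q_m^h$ consists of all $\mathbf Q=(q_{i,j})$ with $|q_{i,j}-1/2|>h$ for $i\ne j$. Throughout,
$$m\ge3,\qquad 0<h\le 1/4,\qquad 0<\gamma\le 1/10,$$
and these parameters are known to the learner.

**Definition 3.1.** An *$r$-round algorithm* has a random seed. In each of $r$ rounds it chooses a finite, possibly empty multiset of pairs, as a function of the seed and the outcomes of earlier rounds. It then observes the outcomes of these duels.

Put $L_0=m$, $L_{k+1}=\max\{1,\ln L_k\}$ and $\log^*m=\min\{k:L_k=1\}$. From $\ln x\le\sqrt x$ and $e^x\ge2x$ we get
$$L_{k+1}\le\sqrt{L_k}\quad(k\ge0),\qquad \sum_{i=0}^{k-1}\frac1{L_i}\le\frac2{L_{k-1}}\quad(1\le k\le\log^*m).\tag{1}$$
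Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless indicated otherwise. In particular, they do not depend on $r$.

## 4 THE CW TESTIFICATION PROBLEM IN ROUNDS

An algorithm *solves testification with error $\gamma$* if, on every $\mathbf Q\in\mathcal Q_m^h$ and with probability at least $1-\gamma$, it returns the CW if one exists and $\neg\mathrm{CW}$ otherwise. Let $T_r(m,h,\gamma)$ be the infimum, over such $r$-round algorithms, of the worst-case expected number of duels.

Table 1: The rates $d_r=d_r(m)$.

| Rounds $r$ | $d_r$ |
|---|---|
| $1$ | $mL_1$ |
| $2$ | $m^{1/2}L_1^{1/2}$ |
| $3$ | $m^{1/5}L_1^{2/5}$ |
| $2k+2$, $k\ge1$ | $L_k$ |
| $2k+3$, $k\in\{1,2\}$ | $L_k^{1/2}$ |
| $2k+3$, $k\ge3$ | $L_k^{1/4}L_{k+1}^{1/2}$ |

**Theorem 4.1.** *For all $r\ge1$, $m\ge3$, $h\le1/4$ and $\gamma\le1/10$,*
$$T_r(m,h,\gamma)=\Omega\big(m\,d_r\,h^{-2}\big).$$
*The bound also holds for algorithms that only decide whether a CW exists.*

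The hard instance is a random total order in which one pair containing the top arm may be reversed. To notice the reversal, an algorithm must concentrate duels on the top arm, so it must first narrow down which arm this is. The proof bounds how fast this can happen, and then shows that too few rounds remain to find the reversed pair.

## 5 OPTIMAL TESTIFICATION

### 5.1 THE NAÏVE APPROACH

The $\mathcal A$-THEN-VERIFY scheme of Haddenhorst et al. [2021] selects one arm and verifies it afterwards. With $r$ rounds in total, the selection has at most $r-1$ rounds.

**Proposition 5.1.** *For sufficiently large $m$, any such scheme solving testification with error $1/10$ needs $\Omega(m^2h^{-2})$ expected duels in the worst case if $r=2$, and $\Omega(m^{4/3}h^{-2})$ if $r=3$.*

For constant noise, these are the maximum-finding bounds in Braverman et al. [2019]. To do better, we begin verification while several candidates remain.

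### 5.2 THE SIEVE

A *comparison* of two distinct arms is a majority vote over $O(h^{-2})$ duels, which the better arm wins with probability at least $39/40$. An arm compared with itself wins at no cost.

The *score* of an arm against a sequence of *pivots* starts at $w=1$. The arm is compared with each pivot in order. A win replaces $w$ by $\min\{1,5w/4\}$, and a loss replaces it by $w/4$.

**Algorithm 1:** $\mathrm{Sieve}(V,n,\delta)$, for $V\subseteq[m]$, $1\le n\le m$ (rounded up) and $\delta\in(0,1)$.

1. Draw *probes* $z_1,\dots,z_n$ independently and uniformly from $[m]$. Start with an empty sequence of pivots, called the *panel*.
2. For $i=1,\dots,n$: if $z_i\in V$, append it to the panel with probability equal to its score against the current panel.
3. Return the set $W$ of all $v\in V$ whose score against the final panel is at least $\delta/10$.

We reserve one comparison for each pair of probe indices in step 2, and a separate one for each pair $(v,i)$ in step 3.

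**Lemma 5.2.** *Let $m\ge8$ and $\mathbf Q\in\mathcal Q_m^h$, and let $V$ be independent of the sieve's randomness. If $V$ contains a CW, then $W$ contains it with probability at least $1-\delta$. In all cases $\mathbb E|W|\le80m/(\delta n)$, and the expected panel size is at most $8\ln(n+1)$.*

We regard the reserved comparisons as drawn in advance. Then $W$ is a well-defined random set, and an algorithm pays only for the comparisons it inspects. To *evaluate* $W$ on an arm means to determine whether the arm belongs to $W$. There are two ways to do so.

- **(E1)** Suppose we know which probes lie in $V$, and there are $\nu$ of them. One round with at most $\nu^2$ comparisons reveals the panel. In that same round, the score of any arm costs $\nu$ further comparisons.
- **(E2)** Once the panel is known, a score costs one comparison per pivot, all in one round.

In both cases, the scored arm's membership in $V$ may be evaluated simultaneously.

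### 5.3 SHORTLISTS AND THEIR VERIFICATION

A *shortlist* is a random set of arms that, on every $\mathbf Q\in\mathcal Q_m^h$ with a CW, contains the CW with probability at least $9/10$.

**Proposition 5.3.** *For $m$ above an absolute constant, shortlists can be computed with the following guarantees. The size and cost bounds hold on every run.*

| | Rounds | Size | Comparisons | Range |
|---|---|---|---|---|
| (a) | $1$ | $O(m/d)$ | $O(md)$ | $1\le d\le m$ |
| (b) | $2$ | $O(\sqrt m/d^{3/2})$ | $O(md)$ | $\sqrt{L_1}\le d\le m^{1/3}$ |
| (c) | $k+2$ | $O(1)$ | $O(m\sqrt{L_k})$ | $1\le k\le\log^*m$ |
| (d) | $k+2$ | $O(\lambda)$ | $O(m\sqrt{L_k}/\lambda+m\sqrt{L_{k+1}})$ | $3\le k<\log^*m$, $1\le\lambda\le\sqrt{L_k}$ |

Part (d) uses a panel that takes three rounds to prepare, which is why it starts at $k=3$. Verification uses the familiar tower schedule for noisy OR.

**Lemma 5.4.** *Fix $\delta\in(0,1)$ and let $1\le\ell\le\log^*m$. On $\mathcal Q_m^h$, whether a given arm is the CW can be decided in $\ell$ rounds with $O_\delta(mL_\ell)$ comparisons and error at most $\delta/L_{\ell-1}$.*

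Verifying all shortlisted arms in parallel matches Theorem 4.1.

**Theorem 5.5.** *For all $r\ge1$, $m\ge3$, $h\le1/4$ and $\gamma\le1/10$, an $r$-round algorithm solves testification with error $\gamma$ using $O(m\,d_r\,h^{-2}\ln(1/\gamma))$ duels on every run. Thus, for fixed $\gamma$,*
$$T_r(m,h,\gamma)=\Theta\big(m\,d_r\,h^{-2}\big).$$

**Corollary 5.6.** *In the same parameter range, $2\log^*m+2$ rounds suffice for $O(mh^{-2}\ln(1/\gamma))$ duels. Conversely, $T_r(m,h,\gamma)\le Kmh^{-2}$ implies $r\ge2\log^*m-O_K(1)$.*

## 6 CONCLUSION

At fixed confidence and under the low noise assumption, we determined the worst-case cost of testification for every number of rounds. Compared with finding the maximum of a total order, checking the CW assumption costs a polynomial factor with two or three rounds, and it doubles the number of rounds needed for linear cost. For vanishing $\gamma$, Theorems 4.1 and 5.5 differ by a factor $\ln(1/\gamma)$. We leave the joint dependence on $r$ and $\gamma$ open, as well as instance-wise bounds.

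## A PROOFS OF THE LOWER BOUNDS

### A.1 CHANGE OF MEASURE

Put
$$p=\frac12+\frac{6h}5,\qquad \kappa=\frac{(2p-1)^2}{p(1-p)}\le36h^2.$$
The number $\kappa$ is the $\chi^2$-divergence between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(1-p)$, so it also bounds their KL-divergence. In this appendix, an *instance* has all off-diagonal entries in $\{p,1-p\}$, and hence lies in $\mathcal Q_m^h$.

For a set $F$ of pairs, the *load* $X_t(F)$ is $\kappa$ times the number of duels on $F$ in rounds $1,\dots,t$. We write $X_t(v)$ for the load on the pairs containing $v$, and $X_t(v,w)$ for the load on one pair. These loads are determined by the seed and the first $t-1$ rounds.

An algorithm is *$d$-bounded* if $\sum_vX_t(v)\le dm$ for all $t$ on every run. A *$t$-statistic* is a $[0,1]$-valued function of the seed and the outcomes of the first $t$ rounds. We write $\operatorname{avg}$ for a uniform average.

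**Lemma A.1.** *Let the instances $\mathbf Q,\mathbf Q'$ agree outside $F$. For every $t$-statistic $f$ and every $x>0$,*

(a) $\mathbb E_{\mathbf Q'}[f\,\mathbf 1\{X_t(F)\le x\}]\le(e^x\,\mathbb E_{\mathbf Q}f)^{1/2}$,

(b) $\mathbb P_{\mathbf Q'}(X_t(F)>x)\le\big(e^x\,\mathbb P_{\mathbf Q}(X_t(F)>x)\big)^{1/2}$,

(c) $|\mathbb E_{\mathbf Q'}f-\mathbb E_{\mathbf Q}f|\le\mathbb P_{\mathbf Q'}(X_t(F)>x)+\frac12\sqrt{e^x-1}$.

*Proof.* Reveal the duels of the first $t$ rounds one at a time. Let $R$ be the product of the likelihood ratios, $\mathbf Q'$ against $\mathbf Q$, of the first $\lfloor x/\kappa\rfloor$ duels on $F$, or of all of them if there are fewer. Under $\mathbf Q$, each factor has conditional mean $1$ and conditional second moment at most $1+\kappa$. Hence $\mathbb E_{\mathbf Q}R=1$ and $\mathbb E_{\mathbf Q}R^2\le e^x$.

The probability measure $R\,\mathbb P_{\mathbf Q}$ coincides with $\mathbb P_{\mathbf Q'}$ on the event $\{X_t(F)\le x\}$. The two measures therefore give its complement the same mass, and
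$$\mathrm{TV}(R\,\mathbb P_{\mathbf Q},\mathbb P_{\mathbf Q'})\le\mathbb P_{\mathbf Q'}(X_t(F)>x).\tag{2}$$
Cauchy–Schwarz gives (a) and (b). Part (c) follows from (2) and $\mathrm{TV}(R\,\mathbb P_{\mathbf Q},\mathbb P_{\mathbf Q})=\frac12\mathbb E_{\mathbf Q}|R-1|\le\frac12\sqrt{e^x-1}$. ∎

### A.2 HOW LONG THE TOP ARM STAYS HIDDEN

Let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$, and let $i$ beat $j$ iff $U_i<U_j$. Write $\mathbb P,\mathbb E$ for the resulting experiment, and $\mathbb P_{v,u},\mathbb E_{v,u}$ when $U_v$ is set to $u$.

Fix $d\ge1$. For $\Lambda\ge1$, let $H_t(\Lambda,\delta)$ be the following assertion: for every $d$-bounded algorithm, all $t$-statistics $f_1,\dots,f_m$ and all $u\in[0,1/\Lambda]$,
$$\operatorname{avg}_v\mathbb E_{v,u}f_v\le\Lambda\operatorname{avg}_v\mathbb Ef_v+\delta.$$
Informally, after $t$ rounds a top arm can receive at most $\Lambda$ times the attention of an average arm. The assertion remains true when $\Lambda$ or $\delta$ is increased. Applied to $f_v=\mathbf 1\{X_{t+1}(v)>x\}$, it gives
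$$\operatorname{avg}_v\mathbb P_{v,u}(X_{t+1}(v)>x)\le\Lambda d/x+\delta.\tag{3}$$

**Lemma A.2.**

(i) *$H_0(1,0)$ holds, and $H_1(\Lambda,4d/\Lambda)$ holds for every $\Lambda\ge2$.*

(ii) *$H_{t-1}(\Lambda,\delta)$ implies $H_t(e^{2x},\delta+2\Lambda d/x)$ for every $x\ge\Lambda$.*

(iii) *For $\varepsilon\in(0,1]$, the assertions $H_{t-1}(\Lambda,\delta)$ and $H_{t-1}(\Lambda',\delta')$ together imply $H_t(\Gamma,2\delta+6\varepsilon)$, where $\Gamma=(\Lambda\Lambda'd+m\delta')/\varepsilon^4$.*

*Proof.* (i) The first claim holds because the seed is independent of $U$.

For the second, put $\tau=2/\Lambda$ and take $u,u'\le\tau$. Condition on the seed and on $(U_w)_{w\ne v}$. The first-round laws $P,P'$ for $U_v=u,u'$ differ only on duels between $v$ and arms $w$ with $U_w\le\tau$. By the triangle inequality in $\ell_2$,
$$\mathbb E_Pf_v\le2\,\mathbb E_{P'}f_v+2\|\sqrt P-\sqrt{P'}\|_2^2\le2\,\mathbb E_{P'}f_v+2\,\mathrm{KL}(P\|P').$$
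The first-round schedule is independent of $U$, so the KL-divergence has mean at most $\tau\,\mathbb EX_1(v)$. Averaging over $u'\in[0,\tau]$ gives
$$\mathbb E_{v,u}f_v\le(2/\tau)\,\mathbb Ef_v+2\tau\,\mathbb EX_1(v).$$
Now average over $v$.

(ii) Let $u\le e^{-2x}\le1/\Lambda$. Apply Lemma A.1(a) to the instance given by $U$ and the instance obtained by setting $U_v=u$, with $F$ the pairs containing $v$. Since $\sqrt{e^xy}\le e^{2x}y+e^{-x}$ for $y\geq0$,
$$\mathbb E_{v,u}f_v\le e^{2x}\,\mathbb Ef_v+e^{-x}+\mathbb P_{v,u}(X_t(v)>x).$$
Average over $v$, and use (3) and $e^{-x}\le\Lambda d/x$.

(iii) Put $\theta=1/\Gamma$ and $a=\Lambda d/\varepsilon$. Fix an arm $c$ and let $F=\{\{c,v\}:v\ne c,\ U_v\le\theta\}$. We first show that $F$ typically has small load when $c$ is on top. Define $g_c=0$ and
$$g_v=\min\{1,X_t(c,v)\}\,\mathbf 1\{X_t(c)\le a\}\qquad(v\ne c).$$
These are $(t-1)$-statistics with $\sum_vg_v\le a$.

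When $U_c=0$, arm $c$ wins every duel with probability $p$, whatever the other $U_v$ are. The experiment $\mathbb P_{c,0}$ is therefore reproduced by a $d$-bounded algorithm that simulates the duels of $c$ from its seed. Apply $H_{t-1}(\Lambda',\delta')$ to that algorithm and integrate over $u\in[0,\theta]\subseteq[0,1/\Lambda']$. This gives
$$\mathbb E_{c,0}\sum_vg_v\mathbf 1\{U_v\le\theta\}\le\theta(\Lambda'a+m\delta')\le\varepsilon^3.$$
If $X_t(c)\le a$ and $X_t(F)>\varepsilon^2$, the sum is at least $\varepsilon^2$. Hence
$$\mathbb P_{c,0}(X_t(F)>\varepsilon^2)\le\mathbb P_{c,0}(X_t(c)>a)+\varepsilon.$$

For $u\le\theta$, the instances with $U_c=0$ and $U_c=u$ agree outside $F$. Apply Lemma A.1(c) with $x=\varepsilon^2$, conditionally on the other $U_v$, to get
$$|\mathbb E_{c,0}f_c-\mathbb E_{c,u}f_c|\le\rho_c:=\mathbb P_{c,0}(X_t(c)>a)+2\varepsilon.$$
Thus $\mathbb E_{c,u}f_c\le\mathbb E_{c,u'}f_c+2\rho_c$ for all $u,u'\le\theta$. Averaging over $u'\in[0,\theta]$ gives $\mathbb E_{c,u}f_c\le\Gamma\,\mathbb Ef_c+2\rho_c$. Finally, $\operatorname{avg}_c\rho_c\le\delta+3\varepsilon$ by (3). ∎

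**Lemma A.3.** *Let $m$ exceed an absolute constant, and let $1\le d\le m$, $\varepsilon\in(0,1]$ and $k\ge1$.*

(a) *$H_1(4d/\varepsilon,\varepsilon)$ and $H_2(10d^{3/2}\sqrt m/\varepsilon^5,8\varepsilon)$ hold.*

(b) *If $d/\varepsilon\le\sqrt{L_k}/40$, then $H_{k+1}(m^{0.01},3\varepsilon)$ holds.*

(c) *If $d/\varepsilon\le\sqrt{L_1}/40$, then $H_3(m^{0.96},12\varepsilon)$ holds.*

(d) *If $d/\varepsilon\le\sqrt{L_k}/40$, then $H_{k+2}\big(121md/(\varepsilon^4\sqrt{L_k}),12\varepsilon\big)$ holds.*

*Proof.* We use the three rules of Lemma A.2.

(a) The first assertion is rule (i). Combine it, by rule (iii), with $H_1(\Lambda',4d/\Lambda')$ for $\Lambda'=2\sqrt{m/d}$.

(b) Let $x_2=8d^2/\varepsilon^2$ and $x_{t+1}=e^{3x_t}$. Rule (ii) turns $H_1(4d/\varepsilon,\varepsilon)$ into $H_2(e^{2x_2},2\varepsilon)$. Each further application, with $x=x_{t+1}$, adds $2de^{-x_t}$ to the second argument. These increments sum to at most $4de^{-x_2}\le\varepsilon$. So $H_t(e^{2x_t},3\varepsilon)$ holds for all $t\ge2$.

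By assumption, $8\le x_2\le L_k/200$. If $x\le L_i/200$ with $2\le i\le k$, then $e^{3x}\le L_{i-1}^{3/200}\le L_{i-1}/200$. Hence $x_{k+1}\le L_1/200$, which proves (b).

(c) Apply rule (iii) to $H_2(m^{0.01},3\varepsilon)$ and $H_2(10d^{3/2}m^{3/4},8m^{-1/20})$. The latter is (a) with $m^{-1/20}$ in place of $\varepsilon$. Since $d$ and $1/\varepsilon$ are at most $\sqrt{L_1}$,
$$\Gamma=(10d^{5/2}m^{0.76}+8m^{0.95})/\varepsilon^4\le m^{0.96}.$$

(d) Put $\varepsilon'=40d/\sqrt{L_k}\le\varepsilon$. Part (b) gives $H_{k+1}(m^{0.01},3\varepsilon')$. Use it as both premises of rule (iii), with parameter $\varepsilon$. ∎

### A.3 HOW LONG A REVERSED PAIR STAYS HIDDEN

**Lemma A.4.** *There are absolute constants $\eta>0$ and $K_0>1$ with the following property. Let $1\le\ell\le r$ and $L_\ell\ge K_0$. Consider a $d$-bounded $r$-round algorithm, where $d\le\sqrt{L_{\ell-1}}$ if $\ell\ge2$. Let the instance $\mathbf Q$ have CW $c$, and obtain $\mathbf Q^j$ by reversing the pair $\{c,j\}$. Put*
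$$G=\{X_{r-\ell}(c)\le\eta m,\ \ X_{r-\ell+1}(c)\le\eta mL_\ell\}.$$
*Then every event $A$ determined by the run satisfies*
$$\operatorname{avg}_{j\ne c}\mathbb P_{\mathbf Q^j}(A)\ge\mathbb P_{\mathbf Q}(A\cap G)-1/10.$$

*Proof.* Halt the algorithm before any round that would violate $G$. This leaves the runs in $G$ unchanged. It therefore suffices to prove
$$\mathrm{TV}(\mathbb P_{\mathbf Q},\operatorname{avg}_j\mathbb P_{\mathbf Q^j})\le1/10$$
for an algorithm that always satisfies both load bounds.

Write $Y_i^j=X_{r-\ell+i}(c,j)$. Put $x_0=1$ and $x_i=L_{\ell+1-i}/4$ for $1\le i\le\ell$. Since $m-1\ge m/2$, we have $\operatorname{avg}_jY_0^j\le2\eta$. Lemma A.1(b), Markov's inequality and Jensen's inequality give
$$\operatorname{avg}_j\mathbb P_{\mathbf Q^j}(Y_0^j>x_0)\le\sqrt{2e\eta}.$$

For $i\ge1$, the indicator of $Y_i^j>x_i$ is an $(r-\ell+i-1)$-statistic. Lemma A.1(a) therefore gives
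$$\operatorname{avg}_j\mathbb P_{\mathbf Q^j}(Y_{i-1}^j\le x_{i-1},\,Y_i^j>x_i)\le\Big(e^{x_{i-1}}\operatorname{avg}_j\mathbb E_{\mathbf Q}Y_i^j/x_i\Big)^{1/2}.$$
For $i=1$, the right side is at most $\sqrt{8e\eta}$. For $i\ge2$, write $L=L_{\ell+1-i}$. Then $e^{x_{i-1}}=L^{1/4}$ and $\operatorname{avg}_jY_i^j\le2d\le2\sqrt L$, so the right side is at most $3L^{-1/8}$. Summing,
$$\operatorname{avg}_j\mathbb P_{\mathbf Q^j}(X_r(c,j)>L_1/4)\le3\sqrt{2e\eta}+3\sum_{i=1}^{\ell-1}L_i^{-1/8}.\tag{4}$$

We finish with the standard second moment bound for mixtures. Let $R_j$ be the ratio from the proof of Lemma A.1 for $\mathbf Q^j$, with $t=r$ and $x=L_1/4$. Each duel contributes a factor to at most one $R_j$, so $\mathbb E_{\mathbf Q}R_jR_{j'}=1$ for $j\ne j'$. Thus $\operatorname{avg}_jR_j$ has mean $1$ and variance at most $m^{1/4}/(m-1)$.

By (2), the total variation distance is at most the right side of (4) plus $\frac12\sqrt{m^{1/4}/(m-1)}$. This is below $1/10$ for small $\eta$ and large $K_0$, uniformly in $\ell$, because $L_{i-1}=e^{L_i}$ for $1\le i\le\ell$. ∎

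### A.4 PROOF OF THEOREM 4.1

Suppose an $r$-round algorithm decides whether a CW exists, with error at most $1/10$ and worst-case expected cost at most $T$.

*Bounded $d_r$.* Take a total order with top arm $c$. Reversing $\{c,j\}$ leaves no CW, unless $j$ is the second arm of the order. One of these $m-2\ge m/3$ pairs has expected load at most $3\kappa T/m$. Lemma A.1(c) with $x=1/2$ gives $4/5\le6\kappa T/m+1/2$, so $T=\Omega(mh^{-2})$. We may therefore assume $d_r\ge K_1$, for an absolute constant $K_1$ chosen last.

*Truncation.* Suppose that $T\le\sigma md_r/(720h^2)$ for a small absolute constant $\sigma$. Halt before any round that would take the number of duels above $10T$. The resulting algorithm has error at most $1/5$. It is $d$-bounded for $d=\sigma d_r$, and $d\ge1$ once $K_1\ge1/\sigma$.

*Loads on the top arm.* Fix $\varepsilon=1/200$ and require $\sigma\le\varepsilon/40$. Choose $c$ uniformly and set $U_c=0$. By (3), the assertion $H_t(\Lambda,12\varepsilon)$ implies that $X_{t+1}(c)\le\Lambda d/\varepsilon$ with probability at least $1-13\varepsilon$. Also, $X_t(c)\le dm$ always. Hence both bounds in the relevant row below hold with probability at least $1-26\varepsilon=0.87$. Letters refer to Lemma A.3.

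| $r$ | $\ell$ | $X_{r-\ell}(c)$ | $X_{r-\ell+1}(c)$ | From |
|---|---|---|---|---|
| $1$ | $1$ | $0$ | $O(d)$ | $H_0(1,0)$ |
| $2$ | $1$ | $O(d)$ | $O(d^2)$ | $H_0(1,0)$, (a) |
| $3$ | $1$ | $O(d^2)$ | $O(d^{5/2}\sqrt m)$ | (a) |
| $4$ | $1$ | $O(d^{5/2}\sqrt m)$ | $dm$ | (a) |
| $5$ | $1$ | $O(dm^{0.96})$ | $dm$ | (c) |
| $7$ | $2$ | $O(dm/L_2)$ | $dm$ | see below |
| $2k+2$, $k\ge2$ | $k$ | $O(d^2m/\sqrt{L_{k-1}})$ | $dm$ | (d) for $k-1$ |
| $2k+3$, $k\ge3$ | $k+1$ | $O(dm^{0.01})$ | $O(d^2m/\sqrt{L_k})$ | (b), (d) |

The hypotheses of (b)–(d) follow from $\sigma\le\varepsilon/40$ and (1).

For $r=7$, part (b) gives $H_3(m^{0.01},3\varepsilon)$. For large $K_1$ we have $dL_2\le\sqrt{L_1}/40$, so part (c) with $1/L_2$ in place of $\varepsilon$ gives $H_3(m^{0.96},12/L_2)$. Lemma A.2(iii) combines these into $H_4(O(m/L_2),12\varepsilon)$, which yields the stated entry.

*Conclusion.* Substitute $d=\sigma d_r$. Every entry of the fourth column is $O(\sigma mL_\ell)$, with a constant independent of $\sigma$. Fix $\sigma$ so that these entries are at most $\eta mL_\ell$.

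As $d_r\to\infty$, every entry of the third column is $o(m)$ and $L_\ell\to\infty$, both uniformly in $r$. Fix $K_1$ so that these entries are at most $\eta m$ and $L_\ell\ge K_0$. By (1), we also have $d\le\sqrt{L_{\ell-1}}$ whenever $\ell\ge2$.

Apply Lemma A.4 to the event that the algorithm reports a CW, and average over the random order. After $\{c,j\}$ is reversed for a uniform $j\ne c$, the algorithm reports a CW with probability at least $0.8-0.13-0.1=0.57$. Correctness bounds this probability by $1/5+1/(m-1)$. Since $m$ is large, this is a contradiction. ∎

### A.5 PROOF OF PROPOSITION 5.1

The first phase must select the CW with probability at least $9/10$. Truncated as above, it succeeds with probability at least $4/5$ and is $d$-bounded for $d=\max\{1,720h^2T/m\}$. If $d>m$, we are done.

Otherwise let $f_v$ indicate that $v$ is selected. Then $H_{r-1}(\Lambda,\delta)$ gives $4/5\le\Lambda/m+\delta$. Lemma A.3(a) with $\varepsilon=1/20$ yields $d=\Omega(m)$ for $r=2$ and $d=\Omega(m^{1/3})$ for $r=3$. ∎

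## B PROOFS OF THE UPPER BOUNDS

### B.1 PROOF OF LEMMA 5.2

Condition on $V$. The comparisons of step 3 are fresh given the panel. For the CW, one score update from $w$ to $w'$ satisfies
$$\mathbb E[1/w'\mid w]\le1+\Big(\frac45+\frac4{40}\Big)\frac1w=1+\frac{0.9}w.$$
Hence $\mathbb E[1/w]\le10$ after any number of pivots. Markov's inequality proves the first claim.

For the size bounds, let $\omega(v)$ be the expected score of $v\in V$ against the current panel under fresh comparisons, and put $\omega(v)=0$ outside $V$. Let $M=\operatorname{avg}_{v\in[m]}\omega(v)$. The next probe is appended with probability $M$. Given that it is appended, its law is $\mu=\omega/(mM)$.

Let $g(v,z)$ be the probability that $v$ wins a comparison with $z$. Appending $z$ multiplies $\omega(v)$ by at most $1/4+g(v,z)$. Since $g(v,z)+g(z,v)=1$ for $v\ne z$ and $g(v,v)=1$,
$$\sum_{v,z}\mu(v)\mu(z)g(v,z)=\frac12+\frac12\sum_v\mu(v)^2\le\frac12+\frac1{2mM}.$$
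Given an append, the new value of $M$ thus has mean at most $3M/4+1/(2m)$. Writing $M_i$ for the value after $i$ probes, we get
$$\mathbb E[M_{i+1}\mid\text{past}]\le\varphi(M_i),\qquad\varphi(x)=x-\frac{x^2}4+\frac x{2m}.$$

The function $\varphi$ is increasing and concave on $[0,1]$. For $x=8/(i+8)$ with $i\le m$, we have $1/(2m)\le x/8$, and so $\varphi(x)\le x-x^2/8\le8/(i+9)$. By induction and Jensen's inequality, $\mathbb EM_i\le8/(i+8)$.

It follows that $\mathbb E|W|\le(10/\delta)\,m\,\mathbb EM_n\le80m/(\delta n)$. The expected panel size is $\sum_{i<n}\mathbb EM_i\le8\ln(n+1)$. ∎

### B.2 CASCADES

In B.2 and B.3, $\delta$ is a small absolute constant, $m$ is sufficiently large, and distinct sieves use independent randomness. We abbreviate $\mathrm{Sieve}(V,n,\delta)$ to $\mathrm{Sieve}(V,n)$.

**Lemma B.1.** *For $1\le k\le\log^*m$ there is an intersection $C_k$ of $k$ sieves on $[m]$ with the following properties.*

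1. *A CW belongs to $C_k$ with probability at least $1-3\delta$.*
2. *$\mathbb E|C_1|=O(m/\sqrt{L_1})$, and $\mathbb E|C_k|=O(m/L_1^2)$ for $k\ge2$.*
3. *All panels can be revealed in round 1 at cost $O(m)$. Their expected total size is $O(L_1)$.*
4. *In rounds $1,\dots,k$, the set $C_k$ can be evaluated on $n$ independent uniform arms, or on all $n=m$ arms, at additional expected cost $O(n\sqrt{L_k})$.*

*Proof.* Intersect $\mathrm{Sieve}([m],\sqrt{L_k})$ with the sets $\mathrm{Sieve}([m],L_i^3,\delta/L_i)$ for $i=k-1,\dots,1$. By Lemma 5.2, the sieve with index $i$ has expected size $O(m/L_i^2)$ and expected panel size $O(L_{i+1})$. Revealing its panel costs $O(L_i^6)$. Together with (1), this gives properties 1–3.

Evaluate the first sieve in round 1 by (E1), at cost $O(n\sqrt{L_k})$. In round $k+1-i$, evaluate the sieve with index $i$ by (E2) on the arms that have passed so far. The number of these arms is independent of that sieve's panel. Round 2 therefore has expected cost $O(nL_k^{-1/2}\cdot L_k)$. For $i\le k-2$, the expected cost is $O(nL_{i+1}^{-2}\cdot L_{i+1})$, and these terms sum to $O(n)$ by (1). ∎

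### B.3 PROOF OF PROPOSITION 5.3

Each construction uses a bounded number of expectation bounds on set sizes, panel sizes, probe counts and cascade costs, where the total for a cascade counts as one quantity. If one of these quantities is found to exceed $1/\delta$ times its bound, or would do so in the next round, we halt and return the empty list. By Markov's inequality, Lemma 5.2 and Lemma B.1, the probability of halting or losing the CW is $O(\delta)$. This is at most $1/10$ for small $\delta$. We may therefore treat the expectation bounds as deterministic bounds.

**(a)** Evaluate $\mathrm{Sieve}([m],d)$ on all arms by (E1).

**(b)** Put $n_1=\sqrt{m/d}$ and $n_2=d^{3/2}\sqrt m\le m$, and let
$$W_0=\mathrm{Sieve}([m],d),\qquad W_1=\mathrm{Sieve}([m],n_1),\qquad W_2=\mathrm{Sieve}(W_1,n_2).$$
In round 1, use (E1) to evaluate $W_0$ on all arms and $W_1$ on the probes of $W_2$. This costs $O(md+n_1n_2)=O(md)$. Only $O(n_2/n_1)=O(d^2)$ of those probes lie in $W_1$.

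In round 2, take the $O(m/d)$ arms of $W_0$ and evaluate $W_1$ on them by (E2) and $W_2$ by (E1). This costs
$$O\big(d^4+(m/d)(L_1+d^2)\big)=O(md).$$
Return $W_0\cap W_2$, which has size $O(m/n_2)=O(\sqrt m/d^{3/2})$.

**(c)** Let $B=\mathrm{Sieve}([m],\sqrt m)$. Reveal its panel, of size $O(L_1)$, in round 1 at cost $O(m)$. Evaluate $C_k$ on all arms in rounds $1,\dots,k$. In round $k+1$, evaluate $B$ on $C_k$, at cost $O(|C_k|L_1)=O(m\sqrt{L_k})$.

Now $V=C_k\cap B$ is known and has size $O(\sqrt m)$. So $O(\sqrt m)$ probes of $\mathrm{Sieve}(V,m)$ lie in $V$. In round $k+2$, evaluate this sieve on $V$ by (E1), at cost $O(m)$. Return its output, which has size $O(1)$.

**(d)** With $B$ as in (c), define
$$B'=\mathrm{Sieve}(B,m/L_1),\qquad V=C_k\cap B',\qquad W=\mathrm{Sieve}(V,m/\lambda).$$
Then $|B'|=O(L_1)$ and $|W|=O(\lambda)$. Let $C_{k+1}$ be a further independent cascade. Run the following three tasks in parallel.

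- *Prepare $B'$.* Round 1 reveals the panel of $B$. Round 2 evaluates $B$ on the $m/L_1$ probes of $B'$, of which $O(\sqrt m)$ pass. Round 3 reveals the panel of $B'$. Each of these rounds costs $O(m)$.
- *Find the probes of $W$ that lie in $V$.* Rounds $1,\dots,k$ evaluate $C_k$ on these probes, at cost $O(m+m\sqrt{L_k}/\lambda)$, and $O(m/L_1^2)$ pass. Since $k+1\ge4$, round $k+1$ can evaluate $B$ and $B'$ on those that passed by (E2), at cost $O(m/L_1)$. This leaves $O(L_1)$ probes.
- *Thin out the arms.* Rounds $1,\dots,k+1$ evaluate $C_{k+1}$ on all arms, at cost $O(m\sqrt{L_{k+1}})$. This leaves $O(m/L_1^2)$ arms.

In round $k+2$, take the arms of $C_{k+1}$. Evaluate $B$, $B'$ and all sieves of $C_k$ on them by (E2), and evaluate $W$ on them by (E1). This costs $O(L_1)$ per arm, plus $O(L_1^2)$ for the panel of $W$. Return $C_{k+1}\cap W$. ∎

### B.4 PROOF OF LEMMA 5.4

Let $v$ be the given arm, and start with $S=[m]\setminus\{v\}$. For $i=\ell-1,\dots,0$, use one round as follows. Decide each pair $\{v,j\}$, $j\in S$, by a majority of $O_\delta(L_{i+1})$ comparisons, with error at most $\delta/(2L_i^3)$. Keep in $S$ only the arms that appear to beat $v$. Reject if $|S|>m/L_i^2$. Accept if no step rejects, which for $i=0$ requires $S=\emptyset$.

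If $v$ is the CW, step $i$ rejects with probability at most $\delta/(2L_i)$, by Markov's inequality. If some $j$ beats $v$, acceptance requires dropping $j$, which happens in step $i$ with probability at most $\delta/(2L_i^3)$. In both cases, (1) bounds the error by $\delta/L_{\ell-1}$.

The first step costs $O_\delta(mL_\ell)$. Each later step $i$ costs $O_\delta(m/L_{i+1})$, and these costs sum to $O_\delta(m)$. ∎

### B.5 PROOFS OF THEOREM 5.5 AND COROLLARY 5.6

Since $d_r=1$ for $r\ge2\log^*m+2$, we may assume $r\le2\log^*m+2$. Compute a shortlist by Proposition 5.3, and verify all its members in parallel in $\ell$ further rounds, as follows.

| $r$ | Shortlist | $\ell$ | Comparisons divided by $m$ |
|---|---|---|---|
| $1$ | all of $[m]$ | $1$ | $O(mL_1)$ |
| $2$ | (a), $d=d_2$ | $1$ | $O(d+mL_1/d)$ |
| $3$ | (b), $d=d_3$ | $1$ | $O(d+\sqrt m\,L_1/d^{3/2})$ |
| $2k+2$, $k\ge1$ | (c) | $k$ | $O(\sqrt{L_k}+L_k)$ |
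| $2k+3$, $k\in\{1,2\}$ | (c) | $k+1$ | $O(\sqrt{L_k}+L_{k+1})$ |
| $2k+3$, $k\ge3$ | (d), $\lambda=L_k^{1/4}/L_{k+1}^{1/2}$ | $k+1$ | $O(\sqrt{L_k}/\lambda+\lambda L_{k+1})$ |

By (1), we have $\lambda\ge1$, and the last column is $O(d_r)$ in every row. For $m$ below an absolute constant, use the first row for every $r$.

Return an accepted arm if there is one, and $\neg\mathrm{CW}$ otherwise. Each shortlist has size $O(L_{\ell-1})$. With a small enough constant $\delta$ in Lemma 5.4, all verifications are therefore correct with probability at least $9/10$. The total error is at most $1/5$.

A plurality vote over $O(\ln(1/\gamma))$ independent parallel copies reduces the error to $\gamma$ without adding rounds. Each comparison consists of $O(h^{-2})$ duels, which proves Theorem 5.5.

The first part of Corollary 5.6 is the case $d_r=1$. For the second part, Table 1 gives $d_r\ge L_{\lfloor r/2\rfloor}^{1/5}$. If $T_r(m,h,\gamma)\le Kmh^{-2}$, Theorem 4.1 then implies $L_{\lfloor r/2\rfloor}=O_K(1)$. Hence $\log^*m\le r/2+O_K(1)$. ∎
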